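# Efficient Linear Regression by Leave-One-Out Kernel Likelihood with a Prior on the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive regression estimators attain the information bound without knowledge of the error density, but they depend on smoothing and trimming constants. A simple alternative is to let one kernel likelihood of the residuals choose both the coefficients and the amount of smoothing. We give each residual its own Gaussian bandwidth and integrate it against an inverse Gamma prior whose shape is fixed and larger than one. The leave-one-out likelihood is then maximized jointly over the slopes and the unrestricted scale of the prior. For independent and identically distributed data, bounded regressors independent of the errors, and a compact parameter set, we prove that the maximizer is asymptotically efficient for every error density with finite Fisher information. No moment, symmetry, shape or further smoothness condition is imposed. Under the same conditions the likelihood ratio statistic is asymptotically chi-squared, and a Bernstein–von Mises theorem holds for regular priors. With a single Gaussian bandwidth in place of the prior, the maximizer can be inconsistent.

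KEYWORDS: Adaptive estimation; hyperparameter estimation; likelihood cross-validation; localized bandwidth.

## 1 Introduction

The slopes of a linear regression can be estimated as accurately, to first order, when the error density is unknown as when it is known up to location (Bickel, 1982). The only condition needed on the density is finite Fisher information. In practice the accuracy depends on how much smoothing is used (Hsieh and Manski, 1987). This paper shows that a kernel likelihood can make that choice itself, with no further condition on the density.

The literature on adaptive estimation is extensive. The classical constructions take one Newton step from a preliminary estimator, using an estimated score whose bandwidth and truncation levels follow prescribed sequences (Stone, 1975; Bickel, 1982; Schick, 1993). Drost and Klaassen (1997) treated GARCH models in this way. Jin (1992) proved adaptivity for a spline estimator of the score with an empirically selected smoothing parameter. Yuan and De Gooijer (2007) and Yao and Zhao (2013) worked directly with a kernel likelihood, under additional smoothness conditions and prescribed bandwidth rates. Shape constraints remove the bandwidth (Dümbgen, Samworth, and Schuhmacher, 2011; Laha, 2021), but they tie efficiency to log-concavity. The same is true of the best convex M-estimator (Feng, Kao, Xu, and Samworth, 2024).

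Likelihood cross-validation has mostly been studied for estimating the density itself. It is consistent for compactly supported densities under mild conditions (Chow, Geman, and Wu, 1983), and it can be inconsistent otherwise (Schuster and Gregory, 1981). Hall (1987) showed, under explicit tail assumptions, that a heavy-tailed kernel can repair it. Efficiency in regression depends on the derivative of the density, which these results do not address.

Our starting point is the localized bandwidth of Gangopadhyay and Cheung (2002), as developed by Cheng, Gao, and Zhang (2014). The latter authors put an inverse Gamma prior on the bandwidth, fit its hyperparameters starting from a leave-one-out marginal likelihood, and then estimate a GARCH model from a kernel likelihood of its residuals. They point out that no estimation theory was available for the hyperparameters. Zhang and King (2013) and Zhang, King, and Shang (2014) sample bandwidths and model parameters together from a kernel likelihood. The question behind these procedures is whether smoothing chosen by the likelihood gives efficient estimates and valid inference. To our knowledge it has been open even in linear regression, which is the model treated here.

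The answer rests on a balance that can be outlined as follows. Let $D(h)$ be the effective number of occupied cells of width $h$. Sampling error costs the likelihood an amount of order at least $D(h)$, and finite Fisher information makes the cost of smoothing bias $o(nh^2)$. A maximizer must therefore satisfy $D(h)=o(nh^2)$. The sampling error of the estimated score has squared size $D(h)/(nh^2)$, so this is the condition needed for efficiency. No rate is available for the $o(\cdot)$, so the proof cannot lose even a logarithm at this point.

Our contributions are listed below. Items (i)–(iii) assume independent and identically distributed (iid) data, bounded regressors independent of the errors, a compact parameter set, finite Fisher information and a fixed prior shape larger than one.

(i) The joint maximizer is asymptotically efficient. It uses no trimming, sample splitting, preliminary estimator or restriction on the range of bandwidths.

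(ii) The selected scale $\widehat h$ satisfies $\widehat h\to0$ and $n\widehat h^3\to\infty$ in probability.

(iii) The criterion can be used as an ordinary likelihood for standard errors, likelihood ratio tests and, with regular priors, posterior inference.

(iv) An example shows that consistency can fail when the prior is replaced by a single Gaussian bandwidth.

Section 2 defines the estimator, Section 3 states the asymptotic results, Section 4 discusses computation, and Section 5 concludes. Appendix A contains the lemmas, and Appendix B proves the theorems.

## 2 Kernel likelihood with localized bandwidths

Consider the model
$$Y_i=X_i'\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta_0\in\mathcal B\subset\mathbb R^p$. Any intercept is absorbed into the unknown density $f$ of $\varepsilon_i$. Write $e_i=Y_i-X_i'\beta$, let $\phi$ be the standard normal density, and put
$$\widehat f_{-i}(y|\sigma)=\frac1{n-1}\sum_{j\ne i}\frac1\sigma\,\phi\Big(\frac{y-e_j}{\sigma}\Big).$$
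Let $\pi(\sigma|h)$ be the prior under which $\sigma^2$ is inverse Gamma with shape $\alpha$ and scale $h^2/2$. Integrating against it replaces the Gaussian kernel by $K_h(t)=K(t/h)/h$, where
$$K(t)=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha)}(1+t^2)^{-(\nu+1)/2},\qquad \nu=2\alpha .$$
The criterion is
$$L(\beta,h)=\sum_{i=1}^n\log\int\widehat f_{-i}(e_i|\sigma)\pi(\sigma|h)\,d\sigma=\sum_{i=1}^n\log\Big\{\frac1{n-1}\sum_{j\ne i}K_h(e_i-e_j)\Big\}.\tag{1}$$
We let $(\widehat\beta,\widehat h)$ be any maximizer of $L$ over $\mathcal B\times(0,\infty)$.

Up to a constant, (1) is the logarithm of equation (18) of Cheng, Gao, and Zhang (2014), evaluated at the residuals. Each residual has its own posterior for the bandwidth, proportional to $\widehat f_{-i}(e_i|\sigma)\pi(\sigma|h)$. Those authors plug a posterior mean into the kernel estimator. The gradient of (1) instead averages the Gaussian kernel score over the whole posterior.

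## 3 Asymptotic theory

We use the following conditions.

**Assumption 1.** (i) The pairs $(X_i,\varepsilon_i)$ are iid, and $X_i$ is independent of $\varepsilon_i$. (ii) $X_i$ is bounded and $\Sigma=\mathrm{Var}(X_i)$ is positive definite. (iii) $\mathcal B$ is compact and has $\beta_0$ in its interior.

**Assumption 2.** $f$ is absolutely continuous and $I=\int_{f>0}(f')^2/f<\infty$.

**Assumption 3.** The shape $\alpha>1$ is fixed.

**Assumption 4.** $\pi_1$ is a continuous positive density on $\mathcal B$. $\pi_2$ is a positive density on $(0,\infty)$, and for some $C$ we have $\pi_2(h)\le C\pi_2(h')$ whenever $h$ is small and $h\le h'\le2h$.

Assumption 2 allows asymmetric and multimodal densities, densities with kinks or gaps in their support, and arbitrarily heavy tails. Assumption 3 gives $K$ a finite variance. Assumption 4 is used only in Theorem 4, and it covers inverse Gamma, exponential and half-Cauchy choices of $\pi_2$.

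Write $\psi=f'/f$, $J=I\Sigma$ and
$$\Delta_n=-\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mathbb EX_i)\psi(\varepsilon_i),\qquad D(h)=\int\min\{nf(y),1/h\}\,dy .$$

**Theorem 1.** *Under Assumptions 1–3, a maximizer exists with probability tending to one, and*
$$\sqrt n(\widehat\beta-\beta_0)=J^{-1}\Delta_n+o_P(1)\to_D\mathcal N(0,J^{-1}).$$

**Remark 1.** The matrix $J^{-1}$ is the information bound for the slopes even when $f$ is known up to location. The expansion holds for each $\alpha>1$, so it survives any data-driven choice of $\alpha$ from a fixed finite subset of $(1,\infty)$.

**Theorem 2.** *Under Assumptions 1–3, $\widehat h\to_P0$, $D(\widehat h)/(n\widehat h^2)\to_P0$ and $n\widehat h^3\to_P\infty$.*

**Remark 2.** Bandwidth conditions of this kind are usually assumed. Here the maximization produces them, and $D$ adjusts them to the tails of $f$. We do not need $\widehat h$ to be close to any nonrandom sequence.

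**Theorem 3.** *Under Assumptions 1–3, $-n^{-1}\nabla^2_\beta L(\widehat\beta,\widehat h)\to_PJ$. If $\mathcal A$ is an affine subspace of codimension $k\ge1$ containing $\beta_0$, then*
$$2\Big\{L(\widehat\beta,\widehat h)-\sup_{\beta\in\mathcal A\cap\mathcal B,\ h>0}L(\beta,h)\Big\}\to_D\chi^2_k .$$

**Remark 3.** No correction is needed for smoothing or for selecting $h$, although (1) is not the logarithm of a joint density.

**Theorem 4.** *Let Assumptions 1–4 hold, and give $(\beta,h)$ the posterior density proportional to $e^{L(\beta,h)}\pi_1(\beta)\pi_2(h)$. The total variation distance between the posterior law of $\sqrt n(\beta-\widehat\beta)$ and $\mathcal N(0,J^{-1})$ tends to zero in probability.*

**Remark 4.** Equal-tailed credible intervals for the slopes are therefore asymptotically efficient confidence intervals.

**Theorem 5.** *Let $p=1$, $\mathcal B=[-1,1]$ and $\beta_0=0$, and let $X_i=\pm1$ with equal probabilities. There is an $f$ satisfying Assumption 2 with the following property under Assumption 1. If $K$ is replaced by $\phi$ in (1), then with probability tending to one every maximizer has $|\widehat\beta|=1$.*

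**Remark 5.** The prior on the bandwidth thus cannot simply be dropped from Theorem 1.

## 4 Computational aspects

At the current value of $(\beta,h)$, put
$$k_{ij}=K_h(e_i-e_j),\qquad S_i=\sum_{j\ne i}k_{ij},\qquad w_{ij}=k_{ij}/S_i,\qquad w_{ii}=0.\tag{2}$$
The criterion can be increased by repeating three steps.

**Step 1:** Compute $v_{ij}=w_{ij}/\{1+(e_i-e_j)^2/h^2\}$.

**Step 2:** Update $\beta$ by minimizing $Q(\beta)=\sum_{i,j}v_{ij}\{Y_i-Y_j-(X_i-X_j)'\beta\}^2$ over $\mathcal B$.

**Step 3:** Set $h^2=(\nu+1)Q(\beta)/n$.

By Jensen's inequality and concavity of the logarithm, $-n\log h-(\nu+1)Q(\beta)/(2h^2)$ plus a constant minorizes $L$ and touches it at the current value. Hence no iteration decreases $L$. The theorems concern a global maximizer, which this iteration is not guaranteed to find.

## 5 Conclusions

In iid linear regression with bounded regressors independent of the errors and a compact parameter set, the kernel likelihood (1) with $\alpha>1$ selects its own smoothing. It gives efficient estimation and valid inference for every error density with finite Fisher information. The proofs use the independence of the residuals, so they do not cover GARCH or autoregressive models. Unbounded regressors and estimation of $\alpha$ over a continuum also remain open.

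## Appendix A

Assumptions 1–3 are in force. Since $L$ depends on the regressors only through differences, we take $\mathbb EX_i=0$. We write $b=\beta-\beta_0\in B=\mathcal B-\beta_0$, $e_i=\varepsilon_i-X_i'b$ and $L(b,h)$, and we use the notation (2). Vectors carry the maximum norm. Positive constants $c,C$ do not depend on $n$, $b$ or $h$. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $(b,h)$.

We have $|K'(t)|\le CK(t)/(1+|t|)$, and $M^{-\nu}\le K_h/K_{Mh}\le M$ for $M\ge1$. It follows that
$$|\nabla_bL|\le Cn/h,\qquad|h\,\partial_hL|\le Cn.\tag{3}$$

By Assumption 2, $f$ is bounded and $q=\sqrt f$ is absolutely continuous. Moreover $4\|q'\|_2^2=I$, and $q'=0$ almost everywhere on $\{f=0\}$. Let $m(y)$ be the supremum of the averages of $|q'|$ over intervals with endpoint $y$, and put $\lambda=q/m$. The Hardy–Littlewood maximal theorem gives $m\in L^2$, so
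$$|q(y+t)-q(y)|\le|t|\,m(y),\qquad\mathbb E\lambda(\varepsilon_1)^{-2}<\infty.\tag{4}$$

For fixed $b$, the $e_i$ are iid with density $g(y)=g_b(y)=\mathbb Ef(y+X_1'b)$. Define
$$\omega(y)^2=\int K_h(t)\big\{\sqrt{g(y+t)/g(y)}-1\big\}^2dt,\qquad D_g(h)=\int\min(ng,1/h),$$
$$R(b,h)=\mathbb E\log\frac{f(\varepsilon_1)}{(g_b*K_h)(e_1)}.$$
Since $|a-1|\le2|\sqrt a-1|+(\sqrt a-1)^2$, every function $k$ with $|k|\le C_0K_h$ satisfies
$$\Big|\int k(t)\frac{g(y+t)}{g(y)}dt-\int k\Big|\le C_0\{2\omega(y)+\omega(y)^2\}.\tag{5}$$

**Lemma 1.** (i) *Uniformly in $b$, $\mathbb E\omega(e_1)^2\le Ch^2$, and $P\{\omega(e_1)>\delta\}=o(h^2)$ as $h\to0$ for each $\delta>0$.*

(ii) *$D_g(h)\ge D(h)\ge c\min(n,1/h)$.*

(iii) *As $h\to0$, $R(hv,h)=\frac12h^2v'Jv+o(h^2)$ uniformly for bounded $v$.*

(iv) *$R$ is finite. For any $\bar h,\delta>0$, it is bounded away from zero on $\{b\in B,\ h\le\bar h,\ |b|+h\ge\delta\}$.*

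**Proof of Lemma 1.** (i) The function $(\sqrt a-\sqrt{a'})^2$ is jointly convex, and $g$ is a mixture of translates of $f$. Hence
$$\int\{\sqrt{g(y+t)}-\sqrt{g(y)}\}^2dy\le\|q(\cdot+t)-q\|_2^2\le It^2/4,\tag{6}$$
which gives the first bound.

The function $\Psi(a,a')=\{|a-a'|-\delta'(a+a')\}_+$ is jointly convex and positively homogeneous. For small $\delta'$ we have $(\sqrt a-1)^2\le\delta^2/2+2\Psi(1,a)$. Markov's inequality and convexity give
$$P\{\omega(e_1)>\delta\}\le4\delta^{-2}\int K_h(t)\int\Psi\{f(y),f(y+t)\}\,dy\,dt.$$
The inner integral is at most $C\int\{q(y+t)-q(y)\}^2\,1\{\Psi>0\}\,dy\le Ct^2$. It is also $o(t^2)$ as $t\to0$. Indeed, the difference quotients of $q$ converge to $q'$ in $L^2$, the indicator tends to zero on $\{f>0\}$, and $q'=0$ almost everywhere else. Dominated convergence applies because $K$ has finite variance.

(ii) The first inequality is Jensen's. The second follows from $\min(nf,1/h)\ge f\min\{n,1/(h\|f\|_\infty)\}$.

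(iii) Let $b=hv$, and condition on $X_1=x$. Then $(g_b*K_h)(y-x'b)=\bar f(y)$, where
$$\bar f(y)=\mathbb Ef(y-hU),\qquad U=(x-X_2)'v+U_0,$$
and $U_0\sim K$ is independent of $X_2$. Thus $R$ is the average over $x$ of
$$\mathrm{KL}(f\|\bar f)=\int_{f>0}f\,\Phi(\bar f/f)+\int_{f=0}\bar f,\qquad\Phi(a)=a-1-\log a.$$
The variable $U$ has mean $x'v$, bounded variance, and a density bounded below on $[-1,1]$. With $z=h/\lambda(y)$, (4) gives
$$|\bar f/f-1|\le C(z+z^2),\qquad\bar f/f\ge c\min(1,1/z).$$
Therefore $f\Phi(\bar f/f)\le Cfz^2=Ch^2m^2$. On $\{f=0\}$ we also have $\bar f\le Ch^2m^2$.

Now let $h\to0$ along any sequence on which $v$ converges. For almost every $y$, (4) and dominated convergence show that $(\bar f/f-1)/h\to-\psi(y)x'v$ if $f(y)>0$, and that $\bar f/h^2\to0$ if $f(y)=0$. A second application of dominated convergence proves (iii).

(iv) Any two kernels $K_h(\cdot+a)$ have a bounded ratio, so (iii) implies that $R$ is finite everywhere. Also $R\ge\mathbb E\int(\sqrt f-\sqrt{\bar f})^2$, and the right side is continuous on $B\times[0,\bar h]$. If $f*\mu=f$ for a probability measure $\mu$, then the characteristic function of $\mu$ equals one near the origin, so $\mu=\delta_0$. Hence the right side vanishes only at $(b,h)=(0,0)$. ∎

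The next lemma adapts the counting argument of Stone (1977).

**Lemma 2.** *For every configuration of residuals and every $j$,*
$$\sum_iw_{ij}\le C\log n,\qquad\sum_i\frac{w_{ij}}{1+|e_i-e_j|/h}\le C.$$

**Proof of Lemma 2.** Treat the two sides of $e_j$ separately. If $e_i$ is the $l$th nearest residual on its side, then $S_i\ge lk_{ij}$. This gives the first bound.

For the second, suppose that $n_l$ residuals on one side satisfy $2^l\le1+|e_i-e_j|/h<2^{l+1}$. Their mutual distances are at most $2^lh$, so each has $S_i\ge cn_lk_{ij}$. Together they contribute at most $C2^{-l}$. ∎

To control derivatives of $L$ we let its arguments be complex. For $\tau=(u,s)\in\mathbb C^p\times\mathbb C$, put
$$\kappa_{ij}=\frac{K_{he^s}\{e_i-e_j-h(X_i-X_j)'u\}}{k_{ij}}-1,\qquad A_i=\sum_jw_{ij}\kappa_{ij},\qquad F(\tau)=\sum_i\log(1+A_i).$$
Uniformly in real $t$, we have $\{1+e^{-2s}(t-a)^2\}/(1+t^2)=1+O(|s|+|a|)$ for small $s$ and $a$. We can therefore fix $r\in(0,1/2)$ such that $\kappa_{ij}$ is analytic and $|\kappa_{ij}|\le1/4$ on a neighborhood of $\{|\tau|\le4r\}$. We have $\kappa_{ij}=\kappa_{ji}$, and the perturbed kernel integrates to one by analytic continuation. For real $\tau$,
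$$F(\tau)=L(b+hu,he^s)-L(b,h).$$

We use $F$ only when $b=0$ or $u=0$. In the first case $X_i$ is independent of $e_i$, and in the second it does not enter. Put
$$N_i=nhg(e_i),\qquad\omega_i=\omega(e_i),\qquad T_i[\varphi]=\frac{\sum_{j\ne i}k_{ij}\varphi_{ij}}{(n-1)g(e_i)}.$$
Let $\bar T_i[\varphi]$ be the mean of $T_i[\varphi]$ given the $i$th observation. Suppose that $|\varphi_{ij}|\le1$ and that $\varphi_{ij}$ depends only on observations $i$ and $j$. Then $T_i[\varphi]$ is conditionally a sum of independent terms bounded by $C/N_i$, with variance at most $C\bar T_i[|\varphi|]/N_i$. By (5),
$$|\bar T_i[1]-1|+|\bar T_i[\kappa]|\le C(\omega_i+\omega_i^2).\tag{7}$$
Finally, let $\Lambda=nh^2+D_g(h)$. Lemma 1(ii) gives $\Lambda\ge cn^{1/3}$.

**Lemma 3.** *With overwhelming probability, $\sup_{|\tau|\le3r}|F(\tau)-\mathbb EF(\tau)|\le n^{-1/7}\Lambda$. When $b\ne0$, the supremum is restricted to $u=0$.*

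**Proof of Lemma 3.** Fix $\tau$ with $|\tau|\le4r$, and let $F^{(j)}$ be $F$ computed without observation $j$. We use the following moment form of the Efron–Stein inequality (compare Boucheron, Bousquet, Lugosi, and Massart, 2005). For $\ell\ge2$,
$$\|F-\mathbb EF\|_\ell\le C_\ell\Big\|\Big(\sum_j|F-F^{(j)}|^2\Big)^{1/2}\Big\|_\ell.\tag{8}$$
To obtain it, let $\mathbb E_j$ denote conditioning on the first $j$ observations. The martingale differences of $F$ are $(\mathbb E_j-\mathbb E_{j-1})(F-F^{(j)})$. Apply Burkholder's inequality and then the inequality of Stein (1970, Chapter IV). The latter states that $\|(\sum_j|\mathbb E_jZ_j|^2)^{1/2}\|_\ell\le C_\ell\|(\sum_j|Z_j|^2)^{1/2}\|_\ell$ for any increasing filtration.

Define
$$\xi_i=\min(1,\omega_i+N_i^{-1/2}),\qquad d_{ij}=\min\{1,|\sqrt{g(e_j)/g(e_i)}-1|\}.$$
Then $n\mathbb E\xi_1^2\le C\Lambda$, $d_{ji}\le2d_{ij}$ and $\bar T_i[d^2]\le4\omega_i^2$. By (7) and Bernstein's inequality, with overwhelming probability we have $\sum_i\xi_i^2\le C\Lambda$, and every $i$ with $\xi_i<1$ satisfies
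$$|T_i[1]-1|+|T_i[\kappa]|\le C\xi_i\log^2n,\qquad T_i[d^2]\le C\xi_i^2\log^2n.$$
Work on this event, and put $\eta_i=\min(1,C_1\xi_i\log^2n)$ with $C_1$ large. If $\eta_i<1$, then $|T_i[1]-1|\le\eta_i/4$. Consequently, for all $i$ and $j$,
$$|A_i|\le C\eta_i,\qquad w_{ij}\le C\eta_i,\qquad\sum_jw_{ij}d_{ij}^2\le C\eta_i^2,\qquad\frac{|S_i-S_j|}{S_i+S_j}\le C(\eta_i+\eta_j+d_{ij}).\tag{9}$$
Each bound is trivial when one of the quantities on its right equals one.

Deleting observation $j$ gives $A_i-A_i^{(j)}=w_{ij}(\kappa_{ij}-A_i^{(j)})$, so $|A_i^{(j)}|\le C\eta_i$. Hence
$$F-F^{(j)}=\log(1+A_j)+\sum_iw_{ij}\kappa_{ij}+O\Big(\sum_iw_{ij}\eta_i\Big).$$
By symmetry of $\kappa$, the middle term equals $A_j+\sum_i(w_{ij}-w_{ji})\kappa_{ij}$. With $W_{ij}=w_{ij}+w_{ji}$, we have $|w_{ij}-w_{ji}|=W_{ij}|S_i-S_j|/(S_i+S_j)$ and $\sum_iW_{ij}\ge1$. Therefore
$$|F-F^{(j)}|\le C\sum_iW_{ij}(\eta_i+\eta_j+d_{ij}).$$
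The Cauchy–Schwarz inequality, Lemma 2 and (9) now give
$$\sum_j|F-F^{(j)}|^2\le C\log^2n\sum_i\eta_i^2\le C\Lambda\log^6n.$$

Off the event we still have $|F-F^{(j)}|\le Cn$. Thus (8) gives $\|F-\mathbb EF\|_\ell\le C_\ell\Lambda^{1/2}\log^3n$. Cauchy's integral formula and Minkowski's inequality extend this bound to the supremum over $|\tau|\le3r$. Since $\Lambda\ge cn^{1/3}$ and $\ell$ is arbitrary, Markov's inequality completes the proof. ∎

The following lemma is the main step. It shows that enlarging the bandwidth costs $o(nh^2)$ and gains a multiple of $D(h)$, simultaneously for all $b$.

**Lemma 4.** *There are constants $M\ge2$ and $h_0,c_0>0$, and a bounded nondecreasing function $\gamma\ge0$ with $\gamma(0+)=0$, for which the following holds with probability tending to one. For all $b\in B$ and $0<h\le h_0$,*
$$L(b,h)-L(b,Mh)\le\gamma_n(h)nh^2-c_0D(h),\qquad\gamma_n(h)=\gamma(h)+Cn^{-1/7}.\tag{10}$$
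*Consequently, whenever $h'=M^jh\le h_0$ for an integer $j\ge0$,*
$$L(b,h)\le L(b,h')+\gamma_n(h')nh'^2.\tag{11}$$

**Proof of Lemma 4.** We first bound the mean. Condition on $e_1=y$, and write $N=nhg(y)$. Let $\widehat g_h$ be the leave-one-out estimate at $y$, with mean $g_h=(g*K_h)(y)$. Put
$$Z=\widehat g_h/g_h,\qquad Z'=\widehat g_{Mh}/g_{Mh},\qquad Q(y)=\mathbb E\log(Z/Z').$$
We claim that, for $M$ large and $h_0$ and $\delta$ small,
$$Q(y)\le-c\min(1,1/N)+C_M1\{\omega(y)>\delta\}.\tag{12}$$

Since $|Q|\le C_M$, we may assume that $\omega(y)\le\delta$. Choose $T$ with $\int_{|t|>T}K\le1/10$. Consider the functions
$$K_h,\quad K_{Mh},\quad hK_h^2,\quad K_h1\{|t|>Th\},\quad1\{|t|\le Th\},\quad1\{|t|\le M^{2/5}h\}.$$
By (5), we can choose $\delta=\delta(M)$ so that the integral of each against $g(y+\cdot)$ is within one percent of its value for the constant function $g(y)$. The constants in the two cases below do not depend on $M$.

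*Case $N\ge M^{-1/2}$.* We have $Z/Z'\le2M$. Considering $Z'\ge1/2$ and $Z'<1/2$ separately gives
$$\log\frac Z{Z'}\le(Z-1)-\tfrac18\min\{(Z-1)^2,1\}-(Z'-1)+C(Z'-1)^2\log M.$$
The linear terms have mean zero, and
$$\mathbb E(Z'-1)^2\le C/(MN)\le CM^{-1/2}\min(1,1/N).$$
It therefore suffices to show that $\mathbb E\min\{(Z-1)^2,1\}\ge c\min(1,1/N)$.

If $N\ge1$ and $h_0$ is small, then $\mathrm{Var}(Z)\ge c/N$ and $\mathbb E(Z-1)^4\le C/N^2$. The Paley–Zygmund inequality gives the bound. If $N<1$, then with probability at least $e^{-6T}$ no other residual lies within $Th$ of $y$. Given that event, $Z$ has mean at most $1/4$. Hence $P(Z\le1/2)\ge e^{-6T}/2$, which again gives the bound.

*Case $N<M^{-1/2}$.* The ratio $K_h(t)/K_{Mh}(t)$ decreases in $|t|$. Since $\nu>2$,
$$K_h(t)/K_{Mh}(t)\le CM^{-1/5}\qquad\text{for }|t|\ge M^{2/5}h.\tag{13}$$
Another residual lies within $M^{2/5}h$ of $y$ with probability at most $3M^{-1/10}$. For large $M$ it follows that
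$$Q(y)\le3M^{-1/10}\log M+\tfrac12\log(CM^{-1/5})+\log2\le-1.$$
This proves (12), and we now fix $M$.

By joint convexity of the Kullback–Leibler divergence and Lemma 1(iii),
$$\int g\log\frac{g*K_h}{g*K_{Mh}}\le\mathrm{KL}(g\|g*K_{Mh})\le R(0,Mh)=o(h^2).$$
Together with (12) and Lemma 1(i), this gives, uniformly in $b$,
$$\mathbb E\{L(b,h)-L(b,Mh)\}\le\gamma(h)nh^2-cD_g(h).$$

The difference $L(b,Mh)-L(b,h)$ is a sum of boundedly many functions $F$ with $u=0$ and with bandwidths in $[h,Mh]$. By Lemma 3, it is within $Cn^{-1/7}\Lambda$ of its mean with overwhelming probability. Since $D_g\ge D$, we obtain (10) simultaneously on a net of mesh $n^{-6}$ in $(b,\log h)$ covering $B\times[n^{-4},h_0]$. By (3), passing from the net to all points changes the left side by $O(1/n)$. This is absorbed by reducing $c_0$.

It remains to treat $h<n^{-4}$. Fix $b$, and suppose that at least $\sqrt n$ residuals have a neighbor within $2n^{-3}$. Then there are $l=\lceil\sqrt n/3\rceil$ disjoint pairs at such distances. The probability of this is at most $(Cn^2n^{-3})^l$. A net of mesh $cn^{-3}$ shows that, with probability tending to one, for every $b\in B$ fewer than $\sqrt n$ residuals have a neighbor within $n^{-3}$. By (13), $L(b,h)-L(b,Mh)\le-n/2$ on this event. Since $D\le n$, (10) follows. Summing a geometric series gives (11). ∎

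**Lemma 5.** *With probability tending to one, $L$ attains its maximum. For each $\delta>0$ there are $h_1,c>0$ such that, with probability tending to one,*
$$\sup_{b\in B,\ |b|+h\ge\delta}L(b,h)\le L(0,h_1)-cn.$$

**Proof of Lemma 5.** With $t_{ij}=(e_i-e_j)/h$,
$$h\,\partial_hL=-n+(\nu+1)\sum_{i,j}w_{ij}\frac{t_{ij}^2}{1+t_{ij}^2}.$$
Given a small $\delta'>0$, choose $T$ so that, with probtending to one, at least $(1-\delta')n$ indices satisfy $\sup_{b\in B}|e_i|\le T$. Let $h\ge\bar h=T/\delta'$. Any two such indices have $|t_{ij}|\le2\delta'$, and each gives total weight at most $C\delta'$ to the remaining indices. Hence $h\,\partial_hL\le-n+C\delta'n<0$. Together with the last paragraph of the preceding proof, this reduces the maximization to the compact set $B\times[n^{-4},\bar h]$.

Fix $h_1>0$ and $(b,h)$. The $i$th summand of $L(b,h)-L(0,h_1)$ is bounded, because the two kernels have a bounded ratio. Given the $i$th observation, it converges in probability to $\log\{(g_b*K_h)(e_i)/(f*K_{h_1})(\varepsilon_i)\}$. Exchangeability and the law of large numbers give
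$$n^{-1}\{L(b,h)-L(0,h_1)\}\to_PR(0,h_1)-R(b,h).$$
By (3), the convergence is uniform on $B\times[h_1,\bar h]$.

Take $h_1\le\delta/2$ with $Mh_1\le\min(h_0,\bar h)$. If $h<h_1$ and $|b|+h\ge\delta$, then $|b|\ge\delta/2$, and (11) moves $h$ into $[h_1,Mh_1]$ at a cost of at most $Cnh_1^2$. The lower bound for $R$ in Lemma 1(iv) does not depend on $h_1$, whereas $R(0,h_1)+Ch_1^2\to0$ as $h_1\to0$. A small $h_1$ gives the result. ∎

For a sequence $\rho_n\to0$, define
$$\mathcal H_n=\{h\le\rho_n:\ D(h)\le\rho_nnh^2\},\qquad\mathcal C_n=\{(b,h):\ h\in\mathcal H_n,\ |b|\le rh\}.$$
If $\mathcal H_n$ is nonempty, it is an interval $[h_*,\rho_n]$, and Lemma 1(ii) gives $nh_*^3\ge c/\rho_n$ for large $n$. We call the points $h_{(k)}=h_*e^{kr}\in\mathcal H_n$, $k=0,1,\dots$, the *grid*. It has $O(\log n)$ points.

**Lemma 6.** $\sup_{\mathcal C_n}\|n^{-1}\nabla_b^2L(b,h)+J\|\to_P0$.

**Proof of Lemma 6.** Take $b=0$ and $h$ in the grid, and write $f_h=f*K_h$. Define
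$$a(x,y)=\frac{\mathbb EK_{he^s}\{y-\varepsilon_2-h(x-X_2)'u\}}{f_h(y)}-1.$$
Then $|a|\le1/4$ and $a(X_1,\varepsilon_1)=\bar T_1[\kappa]/\bar T_1[1]$.

Suppose that $N_1\ge1$ and that $\omega_1$ is below a small constant. By (7), $\log(1+T_1[\kappa]/T_1[1])$ has bounded second derivatives in $(T_1[\kappa],T_1[1])$ on a fixed neighborhood of their conditional means. It is also always bounded. Its first-order Taylor remainder is therefore at most a constant times the squared deviation, whose conditional mean is $O(1/N_1)$. For the remaining values of $\varepsilon_1$ we use boundedness and Lemma 1(i). This gives
$$\mathbb EF=n\mathbb E\log\{1+a(X_1,\varepsilon_1)\}+O\{D(h)\}+o(nh^2).$$

By (7), $|a|\le C\min(1,\omega)$ on $\{f>0\}$, so $\mathbb E|a|^2\le Ch^2$. Since $\int f_h(y)a(x,y)\,dy=0$, (5) and (6) give
$$\Big|\int fa\,dy\Big|=\Big|\int(f-f_h)a\,dy\Big|\le C\mathbb E\omega_1^2+\int_{f=0}f_h\le Ch^2.$$
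The analytic functions $h^{-2}\mathbb E\log(1+a)$ are thus uniformly bounded on $|\tau|\le4r$. At real $\tau$ they equal $h^{-2}\{R(0,h)-R(hu,he^s)\}$, which tends to $-u'Ju/2$ by Lemma 1(iii). By Montel's theorem and the identity theorem, this convergence is uniform on the complex set $|\tau|\le3r$.

On the grid, $D(h)\le\rho_nnh^2$. Lemma 3 now shows that $F(\tau)/(nh^2)\to_P-u'Ju/2$, uniformly over $|\tau|\le3r$ and over the grid. Cauchy's estimates give convergence of second derivatives on $|\tau|\le2r$. The corresponding real points cover $\mathcal C_n$. ∎

**Lemma 7.** $\sup_{h\in\mathcal H_n}|n^{-1/2}\nabla_bL(0,h)-\Delta_n|\to_P0$.

**Proof of Lemma 7.** Take $h$ in the grid and a complex $s$ with $|s|\le4r$. Write
$$\widetilde K=K_{he^s},\qquad\widetilde S_i=\sum_{j\ne i}\widetilde K(\varepsilon_i-\varepsilon_j),\qquad f_i=f(\varepsilon_i).$$
Then $\nabla_bL(0,he^s)=\sum_iX_i(c_i-\widehat\psi_i)$, where
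$$\widehat\psi_i=\sum_{j\ne i}\frac{\widetilde K'(\varepsilon_i-\varepsilon_j)}{\widetilde S_i},\qquad c_i=\sum_{j\ne i}\frac{\widetilde K'(\varepsilon_j-\varepsilon_i)}{\widetilde S_j}.$$
We have $|\widetilde S_i/S_i-1|\le1/4$ and $|h\widetilde K'(t)|\le CK_h(t)/(1+|t|/h)$. By Lemma 2, both $h\widehat\psi_i$ and $hc_i$ are bounded.

Let $z=h/\lambda(\varepsilon_1)$ and $\zeta=\min(2,\nu-2)$. Let $\mu$ be the finite measure whose density is the squared modulus of the Fourier transform of $q'$. Define
$$\psi_h^\circ=2\cdot1\{\lambda\ge h\}\frac{K_h*q'}q,$$
$$\theta(h)=\mathbb E\big[\lambda(\varepsilon_1)^{-2}\min(z,1/z)^\zeta\big]+\int\min\{|ht|,1/|ht|\}^2\mu(dt).$$
By (4), $|\psi_h^\circ|\le C/\lambda$, and hence $|\psi_h^\circ|\le C/h$. By (4) and dominated convergence, the sum of $\theta(h)$ over the grid tends to zero. We shall prove that
$$h^2\mathbb E|\widehat\psi_1-\psi_h^\circ(\varepsilon_1)|^2+h^2\mathbb E|c_1|^2\le C\mathcal E,\qquad\mathcal E=D(h)/n+h^2\theta(h).\tag{14}$$

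*Preliminary bounds.* The definitions give
$$\mathbb E\min(1,1/N_1)+\mathbb E\min(1,z^4)+\mathbb E\min(1,z^\nu)\le C\mathcal E.$$
For bounded quantities we may therefore assume that $z\le1$ and $N_1\ge1$. The Fourier transform of the even function $\widetilde K$ is $1+O(h^2t^2)$, and it is also $O(1/|ht|)$. Plancherel's theorem gives
$$\|\widetilde K*q-q\|_2^2+h^2\|(\widetilde K-K_h)*q'\|_2^2\le Ch^2\theta(h).\tag{15}$$
Expanding $f=q^2$ about $\varepsilon_1$ and using (4), we have at that point
$$\frac{\widetilde K*f}f=1+2\frac{\widetilde K*q-q}q+O(z^2),\qquad\frac{h\widetilde K'*f}f=2h\frac{\widetilde K*q'}q+O(z^2).\tag{16}$$
Put $V_i=\widetilde S_i/\{(n-1)f_i\}$ and $\eta_i=\min(1,|V_i-1|)$. The two expressions in (16) are the conditional means of $V_1$ and $h\widehat\psi_1V_1$. When $z\le1$, both conditional variances are at most $C/N_1$. It follows that $\mathbb E\eta_1^2\le C\mathcal E$.

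*The term $\widehat\psi_1$.* On $\{\eta_1<1\}$ we have $|h\widehat\psi_1-h\widehat\psi_1V_1|\le C\eta_1$. The event $\{\eta_1=1\}$ has probability $O(\mathcal E)$. Thus (15), (16) and the variance bound prove the first part of (14).

*The term $c_1$.* Call a pair $(i,j)$ *close* if $1/4\le f_i/f_j\le4$, and *remote* otherwise. By (4), a remote pair has $|\varepsilon_i-\varepsilon_j|>\lambda(\varepsilon_i)/2$.

By Lemma 2, the sum over $i$ of the squared contributions of remote pairs to $hc_i$ is at most $C\sum_j\sum_{i\ \mathrm{remote}}w_{ji}$. Distinguishing $\eta_j\ge1/2$ from $\eta_j<1/2$ gives
$$\sum_{i\ \mathrm{remote}}w_{ji}\le4\eta_j^2+\frac C{(n-1)f_j}\sum_{i\ \mathrm{remote}}k_{ij}.$$
The last term has mean at most
$$C\int f(y)\int_{|t|>\lambda(y)/2}K_h(t)\,dt\,dy\le C\mathbb E\min(1,z^\nu)\le C\mathcal E.$$

For close pairs, replace $1/\widetilde S_j=1/\{(n-1)f_jV_j\}$ by $1/\{(n-1)f_jV_i\}$. We have
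$$|1/V_j-1/V_i|\le C(1/|V_i|+1/|V_j|)(\eta_i+\eta_j).$$
The resulting change in $hc_i$ is therefore at most
$$C\sum_j\frac{w_{ij}+w_{ji}}{1+|\varepsilon_i-\varepsilon_j|/h}(\eta_i+\eta_j).$$
The matrix in this sum is symmetric and has bounded row sums, by Lemma 2. So the squared changes add up to at most $C\sum_i\eta_i^2$.

What remains of $hc_1$ is the bounded quantity $P_1/V_1$, where
$$P_1=\frac h{n-1}\sum_{j\ \mathrm{close}}\frac{\widetilde K'(\varepsilon_j-\varepsilon_1)}{f_j}.$$
Its numerator has conditional variance at most $C/N_1$. Since $\int\widetilde K'=0$, the conditional mean of $P_1$ is bounded in modulus by $h\int_{|t|>\lambda(\varepsilon_1)/2}|\widetilde K'|\le Cz^\nu$. Hence $\mathbb E|P_1/V_1|^2\le C\mathcal E$. By exchangeability, (14) is proved.

*Uniformity in $h$.* The $X_i$ are centered and independent of the errors. Define
$$G_k=-n^{-1/2}\sum_iX_i\psi^\circ_{h_{(k)}}(\varepsilon_i).$$
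By (14) and Cauchy's integral formula in $s$,
$$\mathbb E\sup_{|s|\le r}\big|n^{-1/2}\nabla_bL(0,h_{(k)}e^s)-G_k\big|^2\le C\Big\{\frac{D(h_{(k)})}{nh_{(k)}^2}+\theta(h_{(k)})\Big\}.$$
The first term in braces is at most $\rho_ne^{-2kr}$. The sum of these bounds over the grid therefore tends to zero.

It remains to show that $\max_k|G_k-\Delta_n|\to_P0$. Because $K$ is a normal scale mixture, its characteristic function $\varphi_K$ is positive and decreases in $|t|$. Thus
$$\Theta(h)=\int\{1-\varphi_K(ht)\}\mu(dt)+\mathbb E\big[\lambda(\varepsilon_1)^{-2}1\{\lambda(\varepsilon_1)<h\}\big]$$
is nondecreasing and tends to zero as $h\to0$. Put $\psi_0^\circ=\psi$. For $0\le h<h'$, use Plancherel's theorem on $\{\lambda\ge h'\}$ and the bound $|\psi_h^\circ|\le C/\lambda$ on $\{h\le\lambda<h'\}$. This gives
$$\mathbb E|\psi_h^\circ(\varepsilon_1)-\psi_{h'}^\circ(\varepsilon_1)|^2\le C\{\Theta(h')-\Theta(h)\}.$$
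In particular, $G_0-\Delta_n\to_P0$. On the grid we have $|\psi_h^\circ|\le Cn^{1/3}$, so for $k<l$,
$$\mathbb E|G_l-G_k|^4\le C\{\Theta(h_{(l)})-\Theta(h_{(k)})+(l-k)n^{-1/3}\}^2.$$
Theorem 12.2 of Billingsley (1968) states that if $\mathbb E|G_l-G_k|^4\le(\sum_{k<j\le l}u_j)^2$ for all $k<l$, with $u_j\ge0$, then $P(\max_k|G_k-G_0|\ge\delta)\le C\delta^{-4}(\sum_ju_j)^2$. Here $\sum_ju_j\le C\{\Theta(\rho_n)+n^{-1/3}\log n\}\to0$. ∎

## Appendix B

**Proof of Theorems 1 and 2.** By Lemma 5, we can choose $\delta_n\to0$ so slowly that, with probability tending to one, the supremum of $L$ over
$$\mathcal R_1=\{|b|+h\ge\delta_n\}$$
is smaller than $\sup_hL(0,h)$. Define $\mathcal H_n$ and $\mathcal C_n$ with
$$\rho_n=\max\{M\delta_n/r,\ 2\gamma_n(\delta_n)/c_0\}.$$
By Lemmas 6 and 7, uniformly on $\mathcal C_n$,
$$L(b,h)=L(0,h)+\sqrt n\,b'\{\Delta_n+o_P(1)\}-\tfrac n2\,b'\{J+o_P(1)\}b.\tag{17}$$
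Every point outside $\mathcal R_1\cup\mathcal C_n$ belongs to one of two regions. The inequalities below hold throughout these regions with probability tending to one.

In the region $\mathcal R_2$ we have $h<\delta_n$ and $h\notin\mathcal H_n$. Then $D(h)>\rho_nnh^2$. Since $\rho_n\ge cn^{-1/7}$, this and Lemma 1(ii) give $D(h)\ge cn^{1/4}$. By (10),
$$L(b,h)\le L(b,Mh)-c_0D(h)/2\le L(b,Mh)-cn^{1/4}.\tag{18}$$

In the region $\mathcal R_3$ we have $h\in\mathcal H_n$ and $rh<|b|<\delta_n$. Let $j$ be the least integer for which $h'=M^jh$ satisfies $|b|\le rh'$. Then $h'<M|b|/r\le\rho_n$, so $(b,h')\in\mathcal C_n$. By (11), $L(b,h)\le L(b,h')+o(n|b|^2)$. Since $n|b|^2\ge r^2nh_*^2\ge cn^{1/3}$ and $\Delta_n=O_P(1)$, (17) gives
$$L(b,h)\le L(0,h')-cn|b|^2\le L(0,h')-cn^{1/3}.\tag{19}$$

A maximizer exists by Lemma 5, and it must therefore lie in $\mathcal C_n$. This proves Theorem 2.

Comparing $L(\widehat b,\widehat h)$ with $L(0,\widehat h)$ in (17) gives $\sqrt n\,\widehat b=O_P(1)$. So $\widehat b$ is an interior point and $\nabla_bL(\widehat b,\widehat h)=0$. Lemmas 6 and 7 yield $\sqrt n\,\widehat b=J^{-1}\Delta_n+o_P(1)$. Finally, $\Delta_n\to_D\mathcal N(0,J)$ by the central limit theorem. ∎

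**Proof of Theorem 3.** The first assertion follows from Lemma 6. For the second, let $V$ be a linear subspace of $\mathbb R^p$. Each comparison in the preceding proof either keeps $b$ or replaces it by zero. Hence the maximum over $b\in V\cap B$ is also attained in $\mathcal C_n$, with probability tending to one. By (17), it equals
$$\max_{h\in\mathcal H_n}L(0,h)+\max_{t\in V}\big(t'\Delta_n-\tfrac12t'Jt\big)+o_P(1).$$
Apply this with $V=\mathbb R^p$ and with $V=\mathcal A-\beta_0$. Up to $o_P(1)$, twice the difference is the squared Euclidean length of a rank $k$ orthogonal projection of $J^{-1/2}\Delta_n$. ∎

**Proof of Theorem 4.** With probability tending to one, $L$ is bounded above, so the posterior is proper. Fix $\delta$, and take $h_1$ and $c$ from Lemma 5. By (3), $L\ge L(0,h_1)-cn/2$ on a fixed neighborhood of $(0,h_1)$. The posterior mass of $\{|b|+h\ge\delta\}$ is therefore $O_P(e^{-cn/2})$. Letting $\delta_n$ decrease more slowly if necessary, we may assume that $\mathcal R_1$ has mass $o_P(1)$.

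Assumption 4 gives $\pi_2(h)\le C\pi_2(Mh)$ for small $h$. By (18) and the substitution $h\mapsto Mh$, the mass of $\mathcal R_2$ is at most $Ce^{-cn^{1/4}}$.

Put $H=\int_{\mathcal H_n}e^{L(0,h)}\pi_2(h)\,dh$. On $\mathcal R_3$ the integer $j$ is $O(\log n)$. For each value of $j$, apply (19) and the substitution $h\mapsto M^jh$. This bounds the unnormalized mass of $\mathcal R_3$ by $n^Ce^{-cn^{1/3}}H$. By (17), the unnormalized mass of $\mathcal C_n$ is at least $n^{-p/2}e^{O_P(1)}H$. Hence the posterior concentrates on $\mathcal C_n$.

On $\mathcal C_n$, condition on $h$ and put $t=\sqrt n\,b$. The conditional density of $t$ is proportional to
$$\exp\big[t'\{\Delta_n+o_P(1)\}-\tfrac12t'\{J+o_P(1)\}t\big]\,\{\pi_1(\beta_0)+o(1)\}$$
on $|t|\le r\sqrt n\,h$. This radius tends to infinity, and all remainders are uniform in $t$ and $h$. Gaussian domination shows that the total variation distance to $\mathcal N(J^{-1}\Delta_n,J^{-1})$ is $o_P(1)$, uniformly in $h$. Averaging over $h$ and using Theorem 1 completes the proof. ∎

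**Proof of Theorem 5.** Let $f(y)$ be proportional to $(e+y^2)^{-1/2}\{\log(e+y^2)\}^{-2}$. Its score is bounded, so Assumption 2 holds.

Let $G=|\varepsilon_k|$ be the largest absolute error, and let $G_2$ be one plus the second largest. We have $P(\log|\varepsilon_1|>t)\sim c/t$. Hence $(\log G,\log G_2)/n$ converges in law to the two largest points of a Poisson process with continuous intensity. Thus $G\ge n^5G_2$ with probability tending to one, and we work on this event.

Define $w_{ij}$ by (2) with the Gaussian kernel. At a maximizer $\partial_hL=0$, which gives
$$nh^2=\sum_{i,j}w_{ij}(e_i-e_j)^2\ge G^2/4.$$
For $j,l\ne k$ it follows that $|\log(w_{kj}/w_{kl})|\le CGG_2/h^2\le CnG_2/G\to0$. The weights in row $k$ are therefore asymptotically equal. Now
$$h^2\,\partial_\beta L=\sum_{i,j}w_{ij}(e_i-e_j)(X_i-X_j).$$
Every nonzero term involving the index $k$ has the sign of $\varepsilon_kX_k$. The proportion of indices with $X_j\ne X_k$ tends to one half, so row $k$ contributes at least $G/4$ in absolute value. The terms not involving $k$ total at most $CnG_2=o(G)$. Hence $\partial_\beta L\ne0$ at every maximizer, which must lie on the boundary of $[-1,1]$. ∎
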